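# Reversible switching between line search and stochastic approximation in noisy environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-phase methods for noisy minimization switch from line search to stochastic approximation (SA) once and for all. We study a method that may return to the line search whenever the noisy gradient has norm at least $C$, and that tests trial points against the lowest value observed at the iterates. The objective is bounded below, has a Lipschitz gradient and may be nonconvex. The directions are uniformly scaled noisy gradients, and the function errors are i.i.d. and unbounded below. We find an explicit threshold $C_*$, sharp for gradient directions, above which almost surely only finitely many line search steps are accepted. It depends on the noise only through a tail index of the function errors, and it is zero for Gaussian errors. Suppose also that the objective is coercive with finitely many stationary points and that the gradient errors have a positive density. Then the method converges for every $C>0$ if and only if this index is zero. In that case the limit is a global minimizer when $C$ and the Armijo constant are small. For gradient directions, strongly convex problems, Gaussian errors and gains $k^{-\gamma}$ with $1/2<\gamma<1$, we find the exact logarithmic tail of the last switching time.

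**Key words.** stochastic approximation, line search, noisy function, switching point, record values, global optimization

**AMS subject classification.** 90C15, 62L20, 60G70, 65K05

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable, possibly nonconvex, and $f^*=\inf f>-\infty$. The function and its gradient $g=\nabla f$ are observed only in the form

$$F(x)=f(x)+\xi,\qquad G(x)=g(x)+\varepsilon, \tag{2}$$

with a new error at each observation. The accuracy of the observations is never increased.

The SA method of Robbins and Monro [18] converges in this setting, but its steps are short. An Armijo line search takes long steps, but close to a solution its decisions are dominated by noise. Exact convergence of stochastic line search is known with increasingly accurate estimates [15], or when the same random sample can be used at several points [19]. With persistent function errors, the guarantees in [3, 12] concern reaching a neighborhood of stationarity.

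Krejić, Lužanin and Stojkovska [14] combined the two kinds of steps. Krejić, Lužanin, Ovcin and Stojkovska [13] extended the combination to general descent directions. Their method uses the line search while $\|G_k\|\ge C$ and then changes permanently to SA. They prove that the first phase ends if the errors are bounded and $C$ exceeds a quantity involving the error bound and the Lipschitz constant. Their experiments use Gaussian errors, and switch at the first failed search because that quantity is unknown. The later method [7] also makes its switch permanent, after a prescribed number of failures.

This paper asks whether the switch has to be permanent. If the line search remains available forever, will the noise keep triggering it, or will it stop by itself?

We use the lowest value observed at the iterates as the reference value in the Armijo rule. The answer is then determined by the number

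$$\delta_*=\inf\Big\{\delta\in\mathbb R:\ E\,\frac1{\Phi(\xi+\delta)}<\infty\Big\}, \tag{3}$$

where $\Phi$ is the distribution function of $\xi$ and $\inf\emptyset=\infty$. Under the assumptions of Section 2 we prove the following.

- The line search stops by itself if the least decrease that it demands exceeds $\delta_*$. For gradient directions this bound cannot be lowered. For Gaussian function errors every $C>0$ works, and for Laplace errors none does (Theorems 4.3 and 4.6).
- Leaving the line search available changes the limit. If the gradient errors have a positive density, a limit $z$ must satisfy an inequality that compares $f(z)$ with values of $f$ arbitrarily far away. For coercive $f$ with finitely many stationary points, $\delta_*=0$ and small parameters, this makes $z$ a global minimizer (Theorems 4.5 and 4.6). The method is nevertheless plain SA after finitely many iterations.
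- In the strongly convex setting of Section 5 we find the critical threshold of each individual problem. For Gaussian errors the last switching time $\tau$ satisfies $\log P(\tau>k)\sim-(b/\sigma)\sqrt{2\log k}$ with an explicit $b$ (Theorems 5.2 and 5.3).

Several ingredients have predecessors. The condition $\delta_*=0$ is the classical criterion for almost sure stability of sample extremes [2, 17]. Stable noise is known to make pure random search consistent when the best observation is kept; see [5]. The benefit of not re-evaluating the current point has also been shown for evolutionary algorithms [1]. Hamaguchi, Marumo and Takeda [11] switch back and forth between two kinds of steps by comparison with past observed values. They assume exact gradients and a known deterministic error bound. Global versions of SA have been obtained by adding annealing noise [9], and by auxiliary estimates or searches based on many observations [6, 8]. The method below adds no noise, averages no function values and stores one extra number.

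Section 2 contains the assumptions and a lemma on record values. The algorithm is stated in Section 3 and its convergence is analyzed in Section 4. Section 5 treats the switching point for strongly convex problems.

## 2 Line search, SA and record values

Let $\mathcal F_k$ represent the information available before iteration $k$. Write $g_k=g(x_k)$ and $G_k=g_k+\varepsilon_k$. The function errors of iteration $k$ are $\xi_{k,0},\dots,\xi_{k,m}$. All errors of iteration $k$ are $\mathcal F_{k+1}$-measurable. The following assumptions hold throughout.

**A1** The gradient is Lipschitz continuous with constant $L$.

**A2** $E(\varepsilon_k|\mathcal F_k)=0$ and $E(\|\varepsilon_k\|^2|\mathcal F_k)\le s^2(1+\|g_k\|^2)$ for a constant $s$.

**A3** The errors $\xi_{k,0},\dots,\xi_{k,m}$ are i.i.d. with distribution function $\Phi$ and are independent of $\sigma(\mathcal F_k,\varepsilon_k)$. Moreover, $\Phi(u)>0$ for all $u$.

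**A4** The direction is $d_k=-P_kG_k$, where $P_k$ is symmetric and $\mathcal F_k$-measurable, and $\lambda I\preceq P_k\preceq\Lambda I$ with constants $0<\lambda\le\Lambda$.

**A5** The gains $a_k>0$ are deterministic, $\sum a_k=\infty$ and $\sum a_k^2\log^2(k+2)<\infty$.

Assumption A4 covers quasi-Newton matrices with safeguarded eigenvalues. Assumption A5 covers $a_k=a/(k+1+A)^\gamma$ with $1/2<\gamma\le1$. In contrast to [13], the law of the function errors may not depend on $x$. No moments of these errors are required.

Let $Z_k$ be the minimum of $k$ independent copies of $\xi$, all independent of $\xi$, with $Z_0=\infty$. Summing a geometric series gives

$$I(\delta):=E\frac1{\Phi(\xi+\delta)}=\sum_{k\ge0}E\big(1-\Phi(\xi+\delta)\big)^k=\sum_{k\ge0}P(\xi+\delta<Z_k). \tag{4}$$

Thus, for $\delta\ge0$, $I(\delta)$ is the expected number of observations that beat the current record by more than $\delta$. The function $I$ is nonincreasing. By A3 there are infinitely many records, so $I(0)=\infty$ and $\delta_*\ge0$.

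Three examples show the possible cases.

- For $\xi\sim\mathcal N(0,\sigma^2)$, the integrand $\Phi'(u)/\Phi(u+\delta)$ is of order $|u|e^{-\delta|u|/\sigma^2}$ as $u\to-\infty$. Hence $\delta_*=0$.
- For Laplace or Student errors, $\Phi(u+\delta)/\Phi(u)$ is bounded in $u$ for each $\delta$. Hence $\delta_*=\infty$.
- For $\xi=\theta-N$, where $N$ is Poisson with mean $\theta$, and $\delta\ge0$, the $j$th term of $I(\delta)$ is asymptotic to $(\theta/j)^{\lfloor\delta\rfloor}$. Hence $\delta_*=2$.

The next lemma is a variant of results in [2, 17]. We give a proof because we need it for a fixed $\delta$ and for laws with atoms. For $t>1$ put $q(t)=\inf\{u:\Phi(u)\ge1/t\}$.

**Lemma 2.1** *(a) If $\delta>\delta_*$, then $\sum_{k\ge1}\Phi(Z_k-\delta)<\infty$ a.s.*

*(b) If $\delta<\delta_*$, then $\sum_{k\ge1}\Phi(Z_k-\delta)=\infty$ a.s.*

*(c) If $\delta_*<\infty$, there is $K$ such that $\Phi(-K\log k)\le k^{-3}$ for all large $k$.*

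**Proof.** (a) Take $\delta'\in(\delta_*,\delta)$. By (4), the expectation of the series is at most $I(\delta')$.

(b) Fix an integer $K\ge3$ and put $p_k=\Phi(q(Kk)-\delta)$. Since $q(t)>v$ if and only if $\Phi(v)<1/t$,

$$\sum_{k\ge1}p_k\ge\sum_{k\ge1}P\Big(Kk<\frac1{\Phi(\xi+\delta)}\Big)\ge\frac{I(\delta)}K-1=\infty .$$

Also $P(Z_k<q(Kk))\le1/K$. Apply Markov's inequality to $\sum_{k\le N}p_k1\{Z_k<q(Kk)\}$. It shows that, for every $N$,

$$P\Big(\sum_{k\le N}\Phi(Z_k-\delta)\ge\tfrac12\sum_{k\le N}p_k\Big)\ge1-\frac2K .$$

Let $N\to\infty$ and then $K\to\infty$.

(c) For $\delta>\delta_*$ we have $\Phi(u)/\Phi(u+\delta)\le E[1\{\xi\le u\}/\Phi(\xi+\delta)]\to0$ as $u\to-\infty$. Hence $\Phi$ decays at least exponentially. ∎

## 3 Reversible Stochastic Line Search Algorithm

The reference value $R_k$ starts from an observation at $x_0$. We condition on that observation and regard $R_0$ as a fixed number.

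**Algorithm RSLS**

Input parameters: $x_0$, $R_0$, $c_1\in(0,1)$, $C>0$, trial steps $1=\alpha_1>\dots>\alpha_m>0$ and gains $\{a_k\}$. Set $k=0$.

**Step 1** Observe $G_k$ and put $d_k=-P_kG_k$.

**Step 2** If $\|G_k\|\ge C$, test for $j=1,\dots,m$ in turn whether

$$f(x_k+\alpha_jd_k)+\xi_{k,j}\le R_k+c_1\alpha_jG_k^Td_k. \tag{5}$$

At the first success put $x_{k+1}=x_k+\alpha_jd_k$, let $R_{k+1}$ be the left side of (5), and go to Step 4.

**Step 3** Put $x_{k+1}=x_k+a_kd_k$ and $R_{k+1}=\min\{R_k,\ f(x_{k+1})+\xi_{k,0}\}$.

**Step 4** Increase $k$ by one and go to Step 1.

An iteration is an *LS step* if (5) succeeds, and an *SA step* otherwise. It uses one gradient and at most $m+1$ function values. The *switching point* $\tau$ is the least $k$ such that all iterations from $k$ on are SA steps, with $\tau=\infty$ if there is no such $k$.

The sequence $R_k$ is nonincreasing. At an LS step,

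$$R_{k+1}\le R_k-\kappa,\qquad \kappa:=c_1\alpha_m\lambda C^2,\qquad \|x_{k+1}-x_k\|\ge\alpha_m\lambda C. \tag{6}$$

In particular, $\{x_k\}$ cannot converge if $\tau=\infty$.

If the function errors were bounded below, (6) would immediately give $\tau<\infty$ for every $C>0$. Under A3 the reference value is not bounded below, so this argument is unavailable. One has to compare the decrease demanded by the line search with the decrease supplied by new records of the noise.

## 4 Convergence results

We use the following standard facts; see [10, Chapter 2]. By stopping, they need only a.s. finite conditional moments.

**Theorem 4.1** *Let $X_k$ be $\mathcal F_{k+1}$-measurable. If $E(X_k|\mathcal F_k)=0$, then $\sum X_k$ converges a.s. on the set $\{\sum E(\|X_k\|^2|\mathcal F_k)<\infty\}$. If $X_k\ge0$, then $\sum X_k$ converges a.s. on the set $\{\sum E(X_k|\mathcal F_k)<\infty\}$. If the $X_k$ are indicators, it diverges a.s. off the latter set.*

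We first control the SA steps. Part (ii) below follows the usual argument for gradient methods with errors [4]. Part (i) has to hold even if infinitely many LS steps intervene.

**Theorem 4.2** *Let A1–A5 hold.*

*(i) If $\delta_*<\infty$, then a.s. for every $\eta>0$ there is $k_0$ such that $f(x_l)\le f(x_k)+\eta$ whenever $k_0\le k<l$ and iterations $k,\dots,l-1$ are SA steps.*

*(ii) Almost surely on $\{\tau<\infty\}$, the sequence $f(x_k)$ converges, $g_k\to0$ and $x_{k+1}-x_k\to0$.*

**Proof.** For every $k$ put

$$D_k=1+f(x_k)-f^*,\qquad e_k=-a_kg_k^TP_k\varepsilon_k+\tfrac L2a_k^2\|d_k\|^2 .$$

At an SA step, A1 and A4 give

$$f(x_{k+1})\le f(x_k)-\lambda a_k\|g_k\|^2+e_k. \tag{7}$$

Assumption A1 also implies $\|g_k\|^2\le2LD_k$. By A2, the first term of $e_k$ is conditionally centered, with conditional variance at most $ca_k^2D_k^2$. The second term has conditional mean at most $ca_k^2D_k$. Here and below, $c$ denotes constants that do not depend on $k$. By Theorem 4.1, $\sum e_k/D_k$ converges a.s.

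At an SA step, $\log D_{k+1}-\log D_k\le(D_{k+1}-D_k)/D_k\le e_k/D_k$. So there is one finite random factor that bounds the growth of $D_k$ over every run of consecutive SA steps. In particular, $D_k$ is bounded on $\{\tau<\infty\}$.

Now let $\delta_*<\infty$. By Lemma 2.1(c) and the Borel–Cantelli lemma, $\min_j\xi_{k,j}\ge-K\log k$ for all large $k$. An LS step at such an iteration gives

$$f(x_{k+1})=R_{k+1}-\xi_{k,j}\le R_0+K\log k .$$

Therefore $D_k=O(\log k)$ a.s.

In both situations, A5 and Theorem 4.1 show that $\sum e_k$ and $\sum a_kP_k\varepsilon_k$ converge. Statement (i) follows by summing (7).

On $\{\tau<\infty\}$, inequality (7) holds for all large $k$. Hence $f(x_k)$ converges and $\sum a_k\|g_k\|^2<\infty$. It follows that $\liminf\|g_k\|=0$ and $x_{k+1}-x_k\to0$.

Suppose that $\limsup\|g_k\|>2\eta>0$. Then there are arbitrarily late indices $k<l$ with $\|g_k\|>2\eta$, $\|g_l\|\le\eta$, and $\|g_i\|>\eta$ for $k\le i<l$. For these indices,

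$$\frac\eta L\le\|x_l-x_k\|\le\frac\Lambda\eta\sum_{i=k}^{l-1}a_i\|g_i\|^2+\Big\|\sum_{i=k}^{l-1}a_iP_i\varepsilon_i\Big\| .$$

The right side tends to zero, which is a contradiction. ∎

Next we show that the line search stops by itself.

**Theorem 4.3** *Let A1–A5 hold and let*

$$C>C_*:=\sqrt{\frac{\delta_*}{c_1\alpha_m\lambda}} .$$

*Then a.s. $\tau<\infty$, $f(x_k)$ converges and $g_k\to0$.*

**Proof.** The hypothesis says that $\kappa>\delta_*$. Choose $\delta>\delta_*$ and $\eta>0$ with $\delta+\eta<\kappa$. Divide the iterations into blocks $B_i=\{2^i,\dots,2^{i+1}-1\}$, and put

$$T_i=\min_{k\in B_i}\xi_{k,0},\qquad U_i=\min_{k\in B_i,\ 0\le j\le m}\xi_{k,j}\le T_i .$$

A union bound gives

$$P(U_{i+1}<T_i-\delta)\le(m+1)2^{i+1}E\big(1-\Phi(\xi+\delta)\big)^{2^i}.$$

Since $\sum_i2^i(1-p)^{2^i}\le2/p$ for $0<p\le1$, the sum of these probabilities is at most $4(m+1)I(\delta)<\infty$. So a.s. $U_{i+1}\ge T_i-\delta$ for all large $i$. By induction,

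$$U_{i+r}\ge T_i-r\delta\qquad\text{for all large } i\text{ and all } r\ge1. \tag{8}$$

Call a block *active* if it contains an LS step. Suppose that $i$ is large and $B_{i+1},\dots,B_{i+r}$ are active. Let $y$ be the point produced by the last LS step in $B_{i+r}$. By (6), the value observed at $y$ is at most $R_{2^{i+1}}-r\kappa$. Its error is at least $U_{i+r}$. Hence (8) gives

$$f(y)\le R_{2^{i+1}}-T_i-r(\kappa-\delta). \tag{9}$$

Since $f\ge f^*$, it is impossible that all sufficiently late blocks are active.

Assume now that $\tau=\infty$. Then there are infinitely many maximal runs of consecutive active blocks, each of them finite. Let $u_\nu$ be the value of $f$ at the point produced by the last LS step of the $\nu$th run.

Take $\nu$ large, and let run $\nu+1$ consist of $B_{i+1},\dots,B_{i+r}$. From the last LS step of run $\nu$ to the end of $B_i$, the algorithm makes only SA steps. By Theorem 4.2(i), $f(x_{k+1})\le u_\nu+\eta$ for all $k\in B_i$. Step 3 then yields

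$$R_{2^{i+1}}\le u_\nu+\eta+T_i .$$

Inserting this in (9), the term $T_i$ cancels:

$$u_{\nu+1}\le u_\nu+\eta-r(\kappa-\delta)\le u_\nu-(\kappa-\delta-\eta).$$

This holds for all large $\nu$ and contradicts $f\ge f^*$. Thus $\tau<\infty$ a.s., and Theorem 4.2(ii) applies. ∎

The threshold $C_*$ does not involve $L$, the dimension or the size of the gradient errors. To show that it is sharp, and to locate the limit, we need gradient errors that can point anywhere.

**A6** There is a continuous function $\rho>0$ on $\mathbb R^n$ such that $P(\varepsilon_k\in V|\mathcal F_k)\ge\int_V\rho$ for all $k$ and all Borel sets $V$.

Independent $\mathcal N(0,s^2I)$ errors with $s>0$ satisfy A2 and A6. Define the *barrier* at $z$ by

$$b(z)=\min_{1\le j\le m}\ \inf_{\|v\|\ge\alpha_j\Lambda C}\Big\{f(z+v)-f(z)+\frac{c_1\|v\|^2}{\alpha_j\lambda}\Big\}. \tag{10}$$

For $z$ in a bounded set, the infima can be restricted to a common compact set, because $f\ge f^*$. Hence $b$ is continuous. When $P_k=I$ we take $\lambda=\Lambda=1$, and then an LS step at iteration $k$ requires

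$$\xi_{k,j}\le R_k-f(x_k)-b(x_k)\quad\text{for some } j\ge1. \tag{11}$$

Let $\pi_k$ be the conditional probability, given $\mathcal F_k$, that iteration $k$ is an LS step.

**Lemma 4.4** *Let A1–A6 hold. For every $z$ and $\delta>b(z)$ there are a deterministic $p>0$ and a neighborhood $W$ of $z$ such that*

$$\pi_k\ge p\,\Phi(R_k-f(z)-\delta)\qquad\text{whenever } x_k\in W .$$

*This holds outside one null set, which does not depend on $z$ or $\delta$.*

**Proof.** Put $v=v(e)=-\alpha_jP_k(g_k+e)$, the $j$th trial displacement when $\varepsilon_k=e$. If $\|G_k\|\ge C$ and (5) holds for $j$, then this trial or an earlier one is accepted. By A3 and A6, a.s. for all $k$ and $j$,

$$\pi_k\ge\int_{\|g_k+e\|\ge C}\Phi\Big(R_k-f(x_k+v)-\frac{c_1}{\alpha_j}v^TP_k^{-1}v\Big)\rho(e)\,de .$$

The rest of the argument is deterministic. By (10) and continuity, there are an index $j$, a ball $V\subset\{\|v\|>\alpha_j\Lambda C\}$ and a bounded neighborhood $W$ of $z$ such that

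$$f(x+v)+\frac{c_1\|v\|^2}{\alpha_j\lambda}\le f(z)+\delta\qquad(x\in W,\ v\in V).$$

Let $x_k\in W$. The set $\{e:v(e)\in V\}$ lies in a fixed bounded set and has volume at least $\operatorname{vol}(V)/(\alpha_j\Lambda)^n$. On it, $\|g_k+e\|\ge C$ and $v^TP_k^{-1}v\le\|v\|^2/\lambda$. Restricting the integral to this set proves the claim. ∎

**Theorem 4.5** *Let A1–A6 hold.*

*(i) Almost surely, if $\{x_k\}$ converges, its limit $z$ satisfies $b(z)\ge\delta_*$.*

*(ii) Suppose also that $P_k=I$, that the $\varepsilon_k$ are identically distributed with $\varepsilon_k$ independent of $\mathcal F_k$, and that $\Phi<1$ everywhere. If $b(z)>\delta_*$ and plain SA from $x_0$ converges to $z$ with positive probability, then so does Algorithm RSLS.*

**Proof.** Put $Z_k=\min_{l<k}\xi_{l,0}$. By A3, $Z_k\to-\infty$ a.s.

(i) Discard the null sets of Lemma 4.4, of Theorem 4.1 for the indicators of LS steps, and of Lemma 2.1(b) for rational $\delta$. Suppose that $x_k\to z$ and $b(z)<\delta_*$. By (6), $\tau<\infty$, and so $\sum\pi_k<\infty$.

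Choose a rational $\delta$ and $\eta>0$ with $b(z)+\eta<\delta<\delta_*$. Choose $k_1\ge\tau$ such that $f(x_l)\ge f(z)-\eta$ for $l\ge k_1$. For all large $k$,

$$R_k\ge\min\{R_{k_1},\ f(z)-\eta+Z_k\}=f(z)-\eta+Z_k .$$

Lemma 4.4, applied with $\delta-\eta$, gives $\pi_k\ge p\,\Phi(Z_k-\delta)$ for large $k$. Then $\sum\pi_k=\infty$ by Lemma 2.1(b), a contradiction.

(ii) Let $(\tilde x_k,\tilde R_k)$ be generated from the same errors with Step 2 omitted. Condition on all $\varepsilon_k$ and $\xi_{k,0}$. The events that Step 2 would succeed at $(\tilde x_k,\tilde R_k)$ are then independent, with probabilities $\tilde\pi_k<1$.

Take $\eta>0$ with $b(z)-2\eta>\delta_*$. On $\{\tilde x_k\to z\}$ we have, for all large $k$,

$$\tilde R_k\le f(z)+\eta+Z_k,\qquad f(\tilde x_k)+b(\tilde x_k)\ge f(z)+b(z)-\eta .$$

By (11), $\tilde\pi_k\le m\Phi(Z_k-b(z)+2\eta)$, which is summable by Lemma 2.1(a). Hence $\prod(1-\tilde\pi_k)>0$ a.s. on $\{\tilde x_k\to z\}$. If none of these events occurs, then $x_k=\tilde x_k$ for all $k$. ∎

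The main theorem uses one more assumption.

**A7** The function $f$ is coercive and has finitely many stationary points.

Let $\Delta$ be the diameter of the set of stationary points.

**Theorem 4.6** *Let A1–A7 hold.*

*(i) If $c_1\alpha_m\lambda C^2>\delta_*$, then a.s. $\tau<\infty$ and $x_k$ converges to a stationary point $z$ with*

$$f(z)-f^*\le\max\Big\{\frac{c_1\Delta^2}\lambda,\ \Big(\frac L2+\frac{c_1}\lambda\Big)\Lambda^2C^2\Big\}. \tag{12}$$

*(ii) If $\alpha_m\Lambda^2C^2(c_1/\lambda+\alpha_mL/2)<\delta_*$, then a.s. $\tau=\infty$ and $\{x_k\}$ does not converge.*

*(iii) The method converges a.s. for every $C>0$ if and only if $\delta_*=0$. In that case, for all sufficiently small $c_1$ and $C$, its limit is a.s. a global minimizer.*

**Proof.** On $\{\tau<\infty\}$, Theorem 4.2(ii) and A7 show that $\{x_k\}$ is bounded, that its limit points are stationary, and that $x_{k+1}-x_k\to0$. There are finitely many stationary points, so $x_k$ converges to one of them, say $z$. By Theorem 4.5(i), $b(z)\ge\delta_*\ge0$.

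(i) Theorem 4.3 gives $\tau<\infty$ a.s. Let $x^*$ be a global minimizer, and take $j=1$ in (10). If $\|x^*-z\|\ge\Lambda C$, the choice $v=x^*-z$ gives

$$0\le b(z)\le f^*-f(z)+c_1\Delta^2/\lambda .$$

Otherwise there is $v$ with $\|v\|=\Lambda C$ and $\|z+v-x^*\|\le\Lambda C$. Then $f(z+v)\le f^*+L\Lambda^2C^2/2$, and $b(z)\ge0$ gives the second bound in (12).

(ii) At a stationary point $z$, take $j=m$ and $\|v\|=\alpha_m\Lambda C$ in (10). By A1,

$$b(z)\le\alpha_m\Lambda^2C^2(c_1/\lambda+\alpha_mL/2)<\delta_* .$$

So $P(\tau<\infty)=0$, and (6) excludes convergence.

(iii) The equivalence follows from (i) and (ii). For small $c_1$ and $C$, the right side of (12) is smaller than every positive gap between a stationary value and $f^*$. ∎

For $P_k=I$, the failure condition in (ii) reads $C^2<\delta_*/(\alpha_m(c_1+\alpha_mL/2))$. As $L\to0$ this bound tends to $C_*^2$. Hence for every $C<C_*$ the method fails on $f(x)=L\|x\|^2/2$ with $L$ small, and the threshold in Theorem 4.3 is sharp.

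When $\tau<\infty$ a.s., the asymptotic behavior of SA is retained. Suppose that $P_k=I$ and the gradient errors are i.i.d. On $\{\tau\le K\}$ the run coincides with the run in which Step 2 is disabled from iteration $K$ on, and $P(\tau\le K)\to1$. So a limit law that SA obeys from every starting point and time also holds for RSLS. An example is the central limit theorem for averaged iterates [16], under its own assumptions.

The global statement in (iii) is purely asymptotic. Leaving a local minimizer may require a very improbable gradient error, and we give no bound on the waiting time.

## 5 The switching point for strongly convex problems

In this section A1 and A3 hold, $f$ is $\mu$-strongly convex with minimizer $x^*$, and $P_k=I$. Each $\varepsilon_k$ is $\mathcal N(0,s^2I)$ with $s>0$ and is independent of $\mathcal F_k$. The gains are $a_k=a/(k+1+A)^\gamma$ with $a>0$, $A\ge0$ and $1/2<\gamma<1$. Thus A1–A7 hold. Put $b=b(x^*)\ge\kappa$.

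### 5.1 The critical threshold

**Lemma 5.1** *Let $\delta_*<\infty$ and $\delta<b$. For all large $k$,*

$$P(\tau>k)\le\frac ck+4m\,E\,\frac{(1-\Phi(\xi+\delta))^{\lfloor k/8\rfloor}}{\Phi(\xi+\delta)} . \tag{13}$$

**Proof.** Take $\theta>0$ with $2\theta<b-\delta$. Take $\eta>0$ so small that

$$f(x)\le f^*+\theta,\qquad f(x)+b(x)\ge f^*+b-\theta \tag{14}$$

whenever $\|x-x^*\|\le(2+2L/\mu)\eta$.

Fix $\beta\in(\gamma,1)$. Call an index $l$ *quiet* if the $\lceil l^\beta\rceil$ iterations preceding iteration $l$ are SA steps. If $l$ is quiet and iteration $l$ is an SA step, then $l+1$ is quiet.

Define $w_0=0$ and $w_{i+1}=(1-\mu a_i)w_i-a_i\varepsilon_i$. These vectors are centered Gaussian. Their coordinate variances satisfy $v_{i+1}=(1-\mu a_i)^2v_i+s^2a_i^2$, so $v_i=O(a_i)$. With $K$ from Lemma 2.1(c), let $E_t$ be the event that

- $\xi_{i,j}\ge-K\log t$ and $\|\varepsilon_i\|\le t$ for all $i<t$ and all $j$;
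- $\|w_i\|\le\eta$ for $t/4\le i\le t$.

Then $P(E_t^c)\le ct^{-2}$. Let $S_t$ be the set of quiet indices in $(t/2,t]$. We claim that for large $t$, on $E_t$,

$$|S_t|\ge t/4,\qquad\text{and (14) holds at } x_l\text{ for every } l\in S_t. \tag{15}$$

On $E_t$ we have $R_t\ge\min\{R_0,f^*-K\log t\}$. By (6) there are $O(\log t)$ LS steps before iteration $t$. Each prevents at most $\lceil t^\beta\rceil$ indices up to $t$ from being quiet. This proves the first assertion.

For the second, recall that the map $x\mapsto x-a_ig(x)$ has Lipschitz constant $1-\mu a_i$ once $a_i\le1/L$. On $E_t$, LS steps land in $\{f\le R_0+K\log t\}$, and the noise term of an SA step has norm at most $a_it$. Hence $\|x_i-x^*\|\le ct^2$ for $i\le t$.

Put $u_i=x_i-x^*-w_i$. At an SA step,

$$u_{i+1}=u_i-a_ig(x^*+u_i)+a_i\big(g(x^*+u_i)-g(x_i)+\mu w_i\big).$$

So for SA steps with $t/4\le i<t$,

$$\|u_{i+1}\|\le(1-\mu a_i)\|u_i\|+2La_i\eta .$$

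Iterate this over the $\lceil l^\beta\rceil$ steps preceding $l\in S_t$. Their gains sum to at least $c't^{\beta-\gamma}$ for some $c'>0$. Therefore

$$\|u_l\|\le ct^2e^{-\mu c't^{\beta-\gamma}}+2L\eta/\mu .$$

Together with $\|w_l\|\le\eta$, this proves (15).

Let $Q_t$ be the event that $E_t$ holds, $t$ is quiet and iteration $t$ is an LS step. On $Q_t$, Step 3 and (15) give

$$R_t\le f^*+\theta+\min_{l\in S_t}\xi_{l-1,0}.$$

By (11) and (14), there is then $j\ge1$ with $\xi_{l-1,0}>\xi_{t,j}+\delta$ for all $l\in S_t$.

Whether $l$ is quiet is decided before $\xi_{l-1,0}$ is observed. For each fixed $u$ with $\Phi(u)<1$, successive conditioning shows that

$$\prod_{l\in S_t}\frac{1\{\xi_{l-1,0}>u\}}{1-\Phi(u)}$$

has mean one. Consequently,

$$P\big(|S_t|\ge t/4,\ \xi_{l-1,0}>u\ \text{for all } l\in S_t\big)\le(1-\Phi(u))^{\lfloor t/4\rfloor}.$$

For $t\ge4$ this also holds when $\Phi(u)=1$. Since $\xi_{t,j}$ is independent of $\mathcal F_t$, we obtain

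$$P(Q_t)\le mE(1-\Phi(\xi+\delta))^{\lfloor t/4\rfloor}.$$

Finally, suppose that $\tau>k$ and that $E_t$ holds for all $t>k/2$. By (15) there is a quiet $l\in(k/2,k]$. The first LS step at or after $l$ exists, and its index $t$ is quiet. So $Q_t$ occurs for some $t>k/2$. Summing $P(E_t^c)+P(Q_t)$ over $t>k/2$ gives (13). ∎

**Theorem 5.2** *Under the assumptions of this section, if $b>\delta_*$, then a.s. $\tau<\infty$ and $x_k\to x^*$. If $b<\delta_*$, then a.s. $\tau=\infty$.*

**Proof.** In the first case take $\delta\in(\delta_*,b)$ in (13). The right side tends to zero by dominated convergence, so $\tau<\infty$ a.s. Theorem 4.2(ii) gives $x_k\to x^*$. In the second case, $\tau<\infty$ would again imply $x_k\to x^*$, which Theorem 4.5(i) excludes. ∎

For a quadratic whose Hessian has least eigenvalue $\mu$, formula (10) gives

$$b=\alpha_mC^2(c_1+\alpha_m\mu/2).$$

With the Poisson errors of Section 2, the transition therefore occurs exactly at $C^2=2/(\alpha_m(c_1+\alpha_m\mu/2))$, whatever the Poisson parameter. We do not treat the boundary case $b=\delta_*$.

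### 5.2 Gaussian function errors

**Theorem 5.3** *Under the assumptions of this section, let $\xi\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Then*

$$\lim_{k\to\infty}\frac{\log P(\tau>k)}{\sqrt{2\log k}}=-\frac b\sigma .$$

**Proof.** *Upper bound.* Fix $0<\delta<b$ and $0<\theta<1$, and put $r_k=\theta\sigma\sqrt{2\log k}$. The expectation in (13) equals

$$\int(1-\Phi(u))^{\lfloor k/8\rfloor}\,\frac{\Phi'(u-\delta)}{\Phi(u)}\,du .$$

For $u\ge-r_k$ we have $\Phi(u)\ge k^{-\theta^2+o(1)}$, so this range contributes $o(1/k)$. For $u<-r_k$ we have $\Phi'(u-\delta)\le\Phi'(u)e^{\delta u/\sigma^2}$ and $\Phi'(u)/\Phi(u)\le c|u|$. This range contributes at most

$$c\int_{r_k}^\infty re^{-\delta r/\sigma^2}dr=\exp\Big(-\big(\delta\theta/\sigma+o(1)\big)\sqrt{2\log k}\Big).$$

Let $\delta\uparrow b$ and $\theta\uparrow1$.

*Lower bound.* Fix $\delta>b$, and take $p$ and $W$ from Lemma 4.4 with $z=x^*$. Put $q_k=q(8(m+1)k)$, so that $q_k\sim-\sigma\sqrt{2\log k}$.

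For $k\le t<2k$, let $H_t\in\mathcal F_t$ be the event that

- $x_t\in W$;
- iterations $k,\dots,t-1$ are SA steps;
- all function errors of iterations $0,\dots,t-1$ are at least $q_k$.

The last condition fails with probability at most $1/4$. By Theorem 5.2, the probability that one of the first two fails tends to zero, uniformly in $t$. So $P(H_t)\ge1/2$ for large $k$.

On $H_t$ we have $R_t\ge f^*+q_k$ for large $k$, and hence $\pi_t\ge p\,\Phi(q_k-\delta)$. The events $H_t\cap\{\text{iteration } t\text{ is an LS step}\}$ are disjoint, and each implies $\tau>k$. Therefore

$$P(\tau>k)\ge\frac{pk}2\,\Phi(q_k-\delta)=\frac p{16(m+1)}\,\frac{\Phi(q_k-\delta)}{\Phi(q_k)}=\exp\Big(-\big(\delta/\sigma+o(1)\big)\sqrt{2\log k}\Big).$$

Let $\delta\downarrow b$. ∎

Thus under Gaussian errors the switching point is a.s. finite for every $C>0$, but $E\tau^r=\infty$ for every $r>0$. The variance of the gradient errors and the gain parameters do not affect the limit in Theorem 5.3.
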